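# Characterizing the Learnability of Decision Support Systems Using Inner Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision support systems based on prediction sets narrow down the labels from which a human expert may choose. It has been proposed to tune these systems online without a model of the expert, assuming only that removing wrong labels never makes the expert less accurate. However, existing analyses concern the threshold of a single conformal predictor, whose sets are nested and, in general, suboptimal. In this paper, we determine what this assumption allows one to learn about an arbitrary class of set-valued predictors. We introduce a combinatorial quantity $W(\epsilon)$, the cost of approximating a family of sets from the inside. For every family, the minimax regret against $N$ predictors over $T$ rounds is

$$\inf_\epsilon\Big\{\epsilon T+\sqrt{(1+W(\epsilon))\,T\ln N}\Big\}$$

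up to a factor $O(\sqrt{\ln T})$, once $N$ exceeds a polynomial in $T$ and the number of labels. The upper bound holds for adversarial data and the lower bound for i.i.d. data. As consequences, we characterize polynomial sample complexity for infinite classes, and we obtain rates that are tight up to constants for small sets, multiple thresholds and linear scores. We also show that learning at a rate independent of the number of labels is possible exactly when a single parameter, the inner dimension, is bounded. If monotonicity holds for the wrong labels as well, the VC dimension takes its place.

## 1 Introduction

A central goal of machine learning for decision support is to improve the predictions of a human expert. One approach shows the expert a set of labels, called a prediction set, and requires a prediction from that set (Straitouri et al., 2023). A small set makes the task easier but is more likely to miss the ground truth label. The best compromise depends on how the expert behaves, which is difficult to model.

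Straitouri and Gomez Rodriguez (2024) proposed to dispense with a model and learn from the expert's predictions online. They rely on a monotonicity assumption: among nested sets that contain the ground truth label, smaller sets are easier. Their method selects the threshold of a fixed conformal predictor, and it uses the fact that all candidate sets are nested.

This restriction matters. Conformal sets are in general suboptimal (De Toni et al., 2024), and nestedness is lost as soon as one also tunes the classifier or the score, or uses several thresholds. One can still treat each set as an arm of a contextual bandit (Auer et al., 2002), but the guarantee then grows with the number of distinct sets, which may be exponential in the number of labels. In this work, we ask which classes of decision support systems can be learned without a model of the expert, and at what cost.

### 1.1 Our Contributions

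We start from a simple observation. If $S\subseteq C$ and the ground truth label rarely lies in $C\setminus S$, then a monotone expert does almost as well with $S$ as with $C$. One such *inner* set can stand in for many prediction sets that are mutually incomparable. We measure the cost of covering a family by inner sets with a quantity $W(\epsilon)$, and show that it determines the difficulty of learning.

- **Regret.** We give an algorithm with regret at most $\epsilon T+\sqrt{(2+8W(\epsilon))T\ln N}$ against any $N$ predictors (Theorem 1). It needs no knowledge of the label distribution. For every family of sets and sufficiently large $N$, no algorithm improves on this by more than a factor $O(\sqrt{\ln T})$ (Theorem 2 and Corollary 3).
- **Sample complexity.** For every class, finite or infinite, the number of expert predictions needed lies between the sum and the product of $W$ and the Natarajan dimension, up to logarithms and the usual factor $\epsilon^{-2}$ (Theorem 4).
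- **Exact rates.** With many labels, the minimax regret is $\Theta\big(T^{\frac{r+1}{r+2}}(\ln N)^{\frac1{r+2}}\big)$ for sets of at most $r+1$ labels, for $r$ thresholds, and for linear scores in dimension $r$ (Theorem 5).
- **Two dichotomies.** Uniformly over the number of labels, the average regret either decays polynomially in $T/\ln N$ or does not decay at all. The inner dimension decides which case occurs (Theorem 6). For experts whose probability of choosing *each* label is monotone, the VC dimension decides instead (Theorem 7).

### 1.2 Further Related Work

Our work draws on research on prediction sets, bandits and combinatorial geometry.

On prediction sets, the closest work is by Straitouri and Gomez Rodriguez (2024), whose setting we adopt. We use the version of interventional monotonicity that conditions on the label, due to Straitouri et al. (2024). De Toni et al. (2024) consider non-nested sets, but they study computation under a given expert model. Cohen et al. (2026) relate the VC dimension to online set learning under a different kind of feedback.

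Within the bandit literature, our algorithm builds on EXP4 (Auer et al., 2002), with the variance bound of McMahan and Streeter (2009). Solving a minimax problem in each round follows Lattimore and Szepesvári (2020). The way we cancel part of the variance resembles the use of abstention by Neu and Zhivotovskiy (2020). Foster et al. (2022) bound the regret of general adversarial problems through an optimization over all environments, whereas $W$ depends only on the family of sets. Our hard experts generalize the flat reward curve with a hidden bump used by Kleinberg and Leighton (2003) for pricing. Random advice appears in the lower bound of Kale (2014). For ordinary arms, Chase et al. (2025) obtain the optimal dependence on $N$ using an adaptive adversary. Since we need i.i.d. data, we give a separate argument for large $N$.

In combinatorial geometry, inner covers are weighted, fractional relatives of Mnets (Mustafa and Ray, 2017) and of containers (Braverman et al., 2021). The amplification step in Theorem 6 is close to the bootstrapping of Mnets by Dutta et al. (2022). The partitions in Theorem 7 are in the spirit of the regularity lemma of Fox et al. (2019).

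## 2 Decision Support Systems based on Arbitrary Set-Valued Predictors

Let $\mathcal X$ be a countable feature space and $\mathcal Y=\{1,\dots,L\}$ the label set. A *predictor* $\pi$ maps each $x\in\mathcal X$ to a nonempty set $\pi(x)\subseteq\mathcal Y$. For a class $\Pi$ of predictors, write $\mathcal F_x=\{\pi(x):\pi\in\Pi\}$.

In round $t$, the environment chooses a sample $(x_t,y_t)$ and an expert $h_t$, possibly depending on earlier rounds. Here $h_t(j\mid S)$ is the probability that the expert predicts $j$ when shown $S$, and it is zero for $j\notin S$. The learner observes $x_t$ and shows any nonempty set $S_t$. It then observes $y_t$ and the prediction $\hat y_t\sim h_t(\cdot\mid S_t)$. With $\ell_t(S)=1-h_t(y_t\mid S)$, the regret is

$$R(T)=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[\ell_t(S_t)-\ell_t(\pi(x_t))\big].$$

An environment is *i.i.d.* if the samples are i.i.d. and $h_t$ is a fixed function of $(x_t,y_t)$.

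For a family $\mathcal F$ of nonempty sets, let $\Pi(\mathcal F,N)$ be the class on $\mathcal X=\mathcal F^N$ given by $\pi_i(x)=x_i$. Any $N$ predictors with values in $\mathcal F$ can be represented in this way, so this is the hardest such class.

## 3 Monotone Experts through a Combinatorial Lens

In the structural causal model of Straitouri and Gomez Rodriguez (2024), the expert predicts $f_{\hat Y}(U,V,S)$. The variable $U$ describes the expert and $V$ generates the sample. The probabilities $h(j\mid S)$ result from intervening on $S$ and conditioning on $(X,Y)$. Since we do not fix a conformal score, we state their assumptions for all nested pairs of sets.

**Assumption 1 (Interventional monotonicity).** *For a sample with label $y$, we have $h(y\mid S)\ge h(y\mid S')$ whenever $y\in S\subseteq S'$.*

**Assumption 2 (Counterfactual monotonicity).** *For all $u,v$, with $y$ the label generated by $v$, and all $y\in S\subseteq S'$, if $f_{\hat Y}(u,v,S')=y$ then $f_{\hat Y}(u,v,S)=y$.*

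Assumption 2 implies Assumption 1. Conversely, any $h$ satisfying Assumption 1 arises from a model satisfying Assumption 2. Let the expert succeed when a uniform random number is below $h(y\mid S)$, and otherwise draw a wrong label from the appropriate conditional distribution. Our lower bounds therefore hold under Assumption 2, while our upper bounds need only Assumption 1. We write $R^*(T)$ for the minimax regret under Assumption 1.

Fix a distribution $\mu$ on $\mathcal Y$. A set $S$ is *$\epsilon$-inner* for $C$ if $S\subseteq C$ and $\mu(C\setminus S)\le\epsilon$. Define

$$w_\mu(S)=\mu(S)-\max_{a\in S}\mu(a),\qquad w_\mu(\varnothing)=0 .$$

This is the largest gain in accuracy that $S$ can offer over its best singleton. It is nondecreasing in $S$.

**Definition (Inner covers).** An *inner $\epsilon$-cover* of $\mathcal F$ under $\mu$ is a function $z:2^{\mathcal Y}\to[0,\infty)$ such that

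$$\sum_{S\ \epsilon\text{-inner for }C}z(S)\ge1\qquad\text{for every }C\in\mathcal F .$$

Minimizing over such covers, we set

$$K(\epsilon)=\sup_\mu\min_z\sum_S z(S),\qquad W(\epsilon)=\sup_\mu\min_z\sum_S z(S)\,w_\mu(S).$$

The *inner dimension* is $d_{\rm in}=\log_2K(1/4)$.

For example, any list of sets containing an $\epsilon$-inner set for each $C$ gives a cover. Clearly $W(\epsilon)\le K(\epsilon)\le|\mathcal F|$. We write $d_{\rm VC}$ for the VC dimension of $\mathcal F$ as a family of subsets of $\mathcal Y$. For a class $\Pi$, each of these quantities denotes its supremum over the families $\mathcal F_x$.

## 4 Finding the Optimal Predictor using Inner Prediction Sets

There are two obstacles to using inner covers. First, a cover depends on the label distribution at $x_t$, which cannot be estimated if feature vectors never repeat. We therefore choose a randomized way of shrinking the sets that works for every label, on average over the predictors.

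Second, $w_\mu$ charges nothing for one label of each set, which we call its *anchor*. Yet the expert may fail on that label, and this adds variance to our estimates. We offset this variance by occasionally showing the anchor alone.

Let $C_1,\dots,C_N$ be the sets proposed in the current round, and let $p$ be a distribution over the predictors. A *shrinking rule* $q$ assigns to each $i$ a distribution $q_i$ over pairs $(S,a)$ with $a\in S\subseteq C_i$. Put $z_q(S,a)=\max_iq_i(S,a)$ and

$$\Phi(q,y)=\sum_i p_i\sum_{S,a}q_i(S,a)\,\mathbb I\{y\in C_i\setminus S\}+2\eta\sum_{S,a}z_q(S,a)\,\mathbb I\{y\in S\setminus\{a\}\}.$$

> **Algorithm 1: Inner Exponential Weights.** In round $t$, with $C_i=\pi_i(x_t)$:
>
> 1. Set $p_i\propto\exp(-\eta\sum_{s<t}\hat\ell_{s,i})$.
> 2. Choose $q$ minimizing $\max_y\Phi(q,y)$. Put $z=z_q$ and $Q=\sum_ip_iq_i$.
> 3. Call a pair *open* if $Q(S,a)>2\eta z(S,a)$. Put $Q'=Q-\eta z$ on open pairs and $Q'=0$ elsewhere.
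> 4. Draw $(S,a)\sim Q$. With probability $Q'(S,a)/Q(S,a)$, *keep* the pair and show $S$. Otherwise, show $\{a\}$.
> 5. Set $\hat\ell_{t,i}=\mathbb I\{y_t\notin C_i\}$. If the pair was kept, $y_t\in S$ and $\hat y_t\ne y_t$, add $q_i(S,a)/Q'(S,a)$ to $\hat\ell_{t,i}$.

The algorithm has the following guarantee (proven in Appendix A).

**Theorem 1.** *Let $|\Pi|=N\ge2$ and $\epsilon\in[0,1]$. Under Assumption 1, Algorithm 1 with $\eta=\sqrt{2\ln N/((1+4W(\epsilon))T)}$ satisfies*

$$R(T)\le\epsilon T+\sqrt{(2+8W(\epsilon))\,T\ln N}.$$

We state our lower bounds for two settings at once.

- **(I)** $\Pi$ is any class, and $\Lambda=1$.
- **(II)** $\Pi=\Pi(\mathcal F,N)$ with $\ln N\ge40+4\ln(LT)$, and $\Lambda=\ln N$. In this setting, $W$, $K$ and the dimensions are those of $\mathcal F$.

The next theorem shows that the cost of inner covers is unavoidable (proven in Appendix B).

**Theorem 2.** *In either setting, let $\epsilon\in(0,1)$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Suppose that*

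$$W(\epsilon)\ge200J\qquad\text{and}\qquad T\le\frac{W(\epsilon)\,\Lambda}{200J\epsilon^2}.$$

*Then every algorithm has $R(T)\ge\epsilon T/40$ in some i.i.d. environment satisfying Assumption 2.*

To compare the two theorems, define

$$\mathcal R(\Lambda)=\inf_{\epsilon\in[0,1]}\Big\{\epsilon T+\sqrt{(1+W(\epsilon))\,T\Lambda}\Big\}.$$

**Corollary 3.** *In either setting, suppose that $\Pi$ consists of $N\ge2$ distinct predictors and $T\ge\max\{2,\Lambda\}$. Then*

$$\Omega\!\left(\frac{\mathcal R(\Lambda)}{\sqrt{\ln T}}\right)\le R^*(T)\le3\,\mathcal R(\ln N).$$

Thus, in setting (II), the minimax regret of every family is determined up to $O(\sqrt{\ln T})$. For each individual finite class, it is determined up to a further factor $O(\sqrt{\ln N})$.

We can also treat infinite classes. Let $n(\epsilon)$ be the least number of rounds after which some algorithm, in every i.i.d. monotone environment, outputs a randomized predictor whose expected accuracy is within $\epsilon$ of the best in $\Pi$. Let $d_{\rm N}$ be the Natarajan dimension of $\Pi$. This is the largest $d$ for which there are points $x_1,\dots,x_d$ and sets $A_j\ne B_j$ such that $\Pi$ realizes all $2^d$ assignments $\pi(x_j)\in\{A_j,B_j\}$. Finally, let $M=\max_x|\mathcal F_x|$.

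**Theorem 4.** *If $1\le d_{\rm N}<\infty$ and $\epsilon$ is below an absolute constant, then*

$$\Omega\!\left(\frac{d_{\rm N}+W(41\epsilon)/\ln(1/\epsilon)}{\epsilon^2}\right)\le n(\epsilon)\le O\!\left(\frac{d_{\rm N}\,(1+W(\epsilon/4))}{\epsilon^2}\ln\frac{d_{\rm N}M}{\epsilon}\right).$$

Corollary 3 and Theorem 4 are proven in Appendix C. By Sauer's lemma and Theorem 6 below, $\ln M=O(\ln L\cdot\ln(2+W(1/8)))$. Hence a sequence of classes with polynomially bounded $\ln L$ has polynomial sample complexity if and only if both $d_{\rm N}$ and $W$ are polynomially bounded.

**Remarks.** If Assumption 1 is violated by at most an additive $\xi$, the proof of Theorem 1 gives the same bound plus $\xi T$. The algorithm does not need to know $\xi$.

It is essential that the learner may show sets outside the class. For the $N$ sets $\{1,j\}$ with $2\le j\le N+1$, we have $W(0)\le1$. However, if the label is always $1$ and the expert succeeds on just one of these sets, a learner confined to them needs $\Omega(N)$ rounds to find it.

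## 5 Learnable Families of Prediction Sets

**Exact rates.** For $r\ge1$, consider the nonempty sets of the following three kinds.

1. *Small sets:* all sets of at most $r+1$ labels.
2. *Multiple thresholds:* the labels are split into $r$ ordered groups whose sizes differ by at most one, and a set consists of a prefix of each group.
3. *Linear scores:* all sets $\{y:\langle\theta,\phi_y\rangle\ge b\}$, where $\phi_1,\dots,\phi_L\in\mathbb R^r$ are in general position.

For these families, no logarithmic factor is lost (proven in Appendix D).

**Theorem 5.** *For each of these families, $W(\epsilon)=O_r(\min\{L,1/\epsilon\}^r)$. In setting (II), with $L\ge2$ and $T\ge\ln N$,*

$$R^*(T)=\Theta_r\!\left(\min\Big\{\sqrt{L^rT\ln N},\ T^{\frac{r+1}{r+2}}(\ln N)^{\frac1{r+2}}\Big\}\right).$$

The upper bounds hold for every $N$, and they allow the groups, orders and embeddings to depend on $x$. For instance, one can compete with any $N$ systems that show at most three labels with regret $O(T^{3/4}(\ln N)^{1/4})$, however many labels there are.

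**A dichotomy for monotone experts.** For general families, covers at one scale control all scales (proven in Appendix E).

**Theorem 6.** *For all $\epsilon\in(0,1]$,*

$$d_{\rm VC}\le6d_{\rm in},\qquad K(\epsilon)\le e\,(44/\epsilon)^{7d_{\rm in}},\qquad 2^{d_{\rm in}}\le16\,W(1/8)+16 .$$

*Consequently, every class of $N$ predictors has $R^*(T)=O\big(T(\ln N/T)^{1/(7d_{\rm in}+2)}\big)$. In either setting, if $d_{\rm in}\ge14$ and $T\le2^{d_{\rm in}}\Lambda/160$, then $R^*(T)\ge T/320$.*

Consider any collection of families, over label sets of arbitrary sizes. If their inner dimensions are bounded, the average regret is bounded by a constant times a fixed power of $\ln N/T$. Otherwise, it can be at least $1/320$ while $\ln N/T$ is arbitrarily small.

**A dichotomy for regular experts.** Assumption 1 constrains only the ground truth label. The following classical condition extends it to all labels. It holds for every random utility model (Block and Marschak, 1960), including the logit models used in earlier work on prediction sets.

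**Assumption 3 (Regularity).** *We have $h(j\mid S)\ge h(j\mid S')$ whenever $j\in S\subseteq S'$.*

Under regularity, a wrong prediction $\hat y$ from a set containing the ground truth label is evidence against every set that contains $\hat y$. This changes which families can be learned (proven in Appendix F).

**Theorem 7.** *Under Assumption 3, every class of $N$ predictors admits an algorithm with*

$$R(T)=O\big(T(\ln N/T)^{1/(2d_{\rm VC}+2)}\big).$$

*In either setting, suppose that $d_{\rm VC}$ exceeds an absolute constant and $T\le2^{d_{\rm VC}/2}\Lambda$. Then every algorithm has $R(T)\ge T/400$ in some i.i.d. environment satisfying Assumption 3.*

The two criteria differ, as an example known from the study of containers shows (Braverman et al., 2021). The complements of the lines of a projective plane have $d_{\rm VC}=2$ and $2^{d_{\rm in}}=\Omega(\sqrt L)$, as we verify in Appendix E. For this family, a small constant average regret takes $O(\ln N)$ rounds under regularity, but $\Omega(\sqrt L\ln N)$ rounds in setting (II) under counterfactual monotonicity.

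**Remarks.** With $r=1$ and in setting (I), the construction in Appendix D gives regret $\Omega(T^{2/3})$ for $m=L=\lceil T^{1/3}\rceil$ nested sets. These are the conformal sets of a calibration set with one sample per label. Hence the bound $O(\sqrt{T\log m\log T})$ in Theorem 1 of Straitouri and Gomez Rodriguez (2024) cannot hold with a constant independent of $L$. Its proof applies Hoeffding's inequality to counterfactually inferred rewards, although whether a reward can be inferred depends on its value. This does not affect their empirical findings.

## 6 Discussion and Limitations

**Methodology.** Our results concern the number of expert predictions, not running time. Algorithm 1 stores $N$ weights and solves a linear program that may be exponentially large in $L$. An efficient version based on an optimization oracle for $\Pi$ would be valuable.

**Tightness.** Corollary 3 leaves a factor $\sqrt{\ln T}$, and we prove the sharp dependence on $N$ only in setting (II). For regular experts, we identify the learnable families but not the exact rate of each one. The lower bound in Theorem 7 is not claimed for the narrower class of random utility models.

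**Experts.** We require the ground truth label after each learning round, and we assume monotonicity for all nested pairs of sets. The human subject study of Straitouri and Gomez Rodriguez (2024) supports monotonicity along conformal sets. Assumptions 1 and 3 are both interventional, so they could be tested on other sets. We have not run such a study.

## 7 Conclusions

We have characterized what can be learned about decision support systems based on prediction sets when the expert is only known to be monotone. Nested sets are not needed. The cost of learning is governed by how cheaply the sets can be approximated from the inside, and one algorithm is nearly optimal for every family. If monotonicity extends to the expert's wrong answers, bounded VC dimension becomes both necessary and sufficient for learning at a rate independent of the number of labels.

## References

- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
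- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Block, H. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Braverman, M., Kol, G., Moran, S., and Saxena, R. (2021). Near optimal distributed learning of halfspaces for two parties. *COLT*.
- Chase, Z., Ito, S., and Mehalel, I. (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
- Chazelle, B. and Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. *Combinatorica*.
- Cohen, L., Mansour, Y., Moran, S., and Shao, H. (2026). Online set learning from precision and recall feedback. arXiv:2605.09565.
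- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- De Toni, G., Okati, N., Thejaswi, S., Straitouri, E., and Gomez-Rodriguez, M. (2024). Towards human-AI complementarity with prediction sets. *NeurIPS*.
- Dutta, K., Ghosh, A., and Moran, S. (2022). Uniform brackets, containers, and combinatorial Macbeath regions. *ITCS*.
- Foster, D., Rakhlin, A., Sekhari, A., and Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Fox, J., Pach, J., and Suk, A. (2019). Erdős–Hajnal conjecture for graphs with bounded VC-dimension. *Discrete Comput. Geom.*
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Kale, S. (2014). Multiarmed bandits with limited expert advice. *COLT*.
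- Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. *COLT*.
- Matoušek, J. (1991). Cutting hyperplane arrangements. *Discrete Comput. Geom.*
- McMahan, H. B. and Streeter, M. (2009). Tighter bounds for multi-armed bandits with expert advice. *COLT*.
- Mustafa, N. and Ray, S. (2017). $\epsilon$-Mnets: Hitting geometric set systems with subsets. *Discrete Comput. Geom.*
- Natarajan, B. (1989). On learning sets and functions. *Machine Learning*.
- Neu, G. and Zhivotovskiy, N. (2020). Fast rates for online prediction with abstention. *COLT*.
- Straitouri, E. and Gomez Rodriguez, M. (2024). Designing decision support systems using counterfactual prediction sets. *ICML*. arXiv:2306.03928.
- Straitouri, E., Thejaswi, S., and Gomez Rodriguez, M. (2024). Controlling counterfactual harm in decision support systems based on prediction sets. *NeurIPS*.
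- Straitouri, E., Wang, L., Okati, N., and Gomez Rodriguez, M. (2023). Improving expert predictions with conformal prediction. *ICML*.

## Appendix A. Proof of Theorem 1

We use the standard inequality for exponential weights. For nonnegative loss vectors and every $i$,

$$\sum_t\Big\langle p_t,\ \hat\ell_t-\tfrac\eta2\hat\ell_t^{\,2}\Big\rangle\le\sum_t\hat\ell_{t,i}+\frac{\ln N}\eta. \tag{1}$$

Fix a round and drop its index. Condition on the past and on $(x,y,h)$, and write $W=W(\epsilon)$.

**Step 1: the shrinking rule.** We claim that

$$\min_q\max_{y'}\Phi(q,y')\le\epsilon+2\eta W. \tag{2}$$

The function $\mathbb E_{y'\sim\mu}\Phi(q,y')$ is convex and continuous in $q$ and linear in $\mu$. By the minimax theorem, it suffices to find a suitable $q$ for each $\mu$.

Take an inner $\epsilon$-cover $z_0$ of $\mathcal F_x$ with $\sum_Sz_0(S)w_\mu(S)\le W$. Let $q_i$ be the normalized restriction of $z_0$ to the $\epsilon$-inner sets of $C_i$. The normalizing constant is at least one, so $q_i(S)\le z_0(S)$. Anchor each nonempty $S$ at a fixed label of largest $\mu$-mass in $S$. Move any mass on $\varnothing$ to a singleton in $C_i$, which is then also $\epsilon$-inner.

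The first term of $\Phi$ has mean at most $\epsilon$. Singletons do not contribute to the second term, so its mean is at most $2\eta W$. This proves (2).

**Step 2: the estimates.** Let $f(S)=\mathbb I\{y\in S\}(1-h(y\mid S))$, so that $\ell(S)=\mathbb I\{y\notin S\}+f(S)$. By Assumption 1, $f$ is nondecreasing. It vanishes on singletons.

A pair is drawn and kept with probability $Q'(S,a)$. Therefore

$$\mathbb E\,\hat\ell_i=\mathbb I\{y\notin C_i\}+\sum_{\rm open}q_i(S,a)f(S)\le\ell(C_i). \tag{3}$$

The two terms of $\hat\ell_i$ are never both positive, because the second requires $y\in S\subseteq C_i$. On open pairs, $\sum_ip_iq_i^2\le zQ$ and $Q'\ge Q/2$. Hence

$$\mathbb E\langle p,\hat\ell^{\,2}\rangle\le1+\sum_{\rm open}\frac{zQ}{Q'}f\le1+2\sum_{\rm open}zf. \tag{4}$$

**Step 3: the learner's loss.** For $a\in S$, we have $\ell(\{a\})=\mathbb I\{y\notin S\}+\mathbb I\{y\in S\setminus\{a\}\}$. Summing over pairs gives

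$$\mathbb E\,\ell(S_t)=\sum Q\,\mathbb I\{y\notin S\}+\sum_{\rm open}(Q-\eta z)f+\sum(Q-Q')\,\mathbb I\{y\in S\setminus\{a\}\}.$$

The first sum equals $\sum_ip_i\mathbb I\{y\notin C_i\}$ plus the first term of $\Phi(q,y)$. Since $Q-Q'\le2\eta z$ on every pair, the last sum is at most the second term of $\Phi(q,y)$. Using the equality in (3), and then (4) and (2), we obtain

$$\begin{aligned}
\mathbb E\,\ell(S_t)&\le\mathbb E\langle p,\hat\ell\rangle-\eta\sum_{\rm open}zf+\Phi(q,y)\\
&\le\mathbb E\Big\langle p,\ \hat\ell-\tfrac\eta2\hat\ell^{\,2}\Big\rangle+\frac\eta2+\epsilon+2\eta W.
\end{aligned}$$

Summing over rounds and applying (1) and (3) gives

$$R(T)\le\frac{\ln N}\eta+\epsilon T+\frac{\eta(1+4W)T}2 .$$

The choice of $\eta$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

We first prove a general testing lemma. We then build monotone experts from a suitable distribution over sets, and finally obtain that distribution by duality.

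In setting (I), we fix one feature vector $x$, use it in every round, and put $\mathcal F=\mathcal F_x$. In both settings, labels are drawn from a distribution $\nu$, independently of the features. An expert's responses may depend on the label.

**Lemma B.1.** *Let $\psi$ be a distribution on $\mathcal F$. Let $h_0$ and $h_C$, for $C\in\operatorname{supp}\psi$, be experts, with accuracies $a_0(S)$ and $a_C(S)$ under $\nu$. Suppose there are subfamilies $I(S)\subseteq\operatorname{supp}\psi$ and numbers $\rho$, $\Delta>0$, $\kappa\le1/50$ and $\beta\le1$ such that, for all $S$ and $C$:*

1. *$\psi(I(S))\le\kappa$, and $h_C(\cdot\mid S)=h_0(\cdot\mid S)$ unless $C\in I(S)$;*
2. *$a_0(S)\le\rho$, $\ a_C(S)\le\rho+5\Delta$, and $a_C(C)\ge\rho+\Delta$;*
3. *when $S$ is shown, both KL divergences between the laws of $(y,\hat y)$ under $h_0$ and $h_C$ are at most $\beta$.*

*If $T\kappa\beta\le\Lambda/100$, then every algorithm has $R(T)\ge\Delta T/2$ in some i.i.d. environment using these experts. In setting (I), any predictor output after $T$ rounds also has expected excess error at least $\Delta/2$ in some such environment.*

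*Proof.* We bound averages over a fixed distribution of environments, so we may assume that the algorithm is deterministic. Call round $t$ a *hit* if its expert is $h_C$ and $C\in I(S_t)$. By conditions 1 and 2, the regret against $C$ in that round is at least $\Delta-5\Delta\,\mathbb I\{\text{hit}\}$. It suffices to bound the average probability of a hit by $1/10$ in every round.

*Setting (I).* Draw $C\sim\psi$ once and use $h_C$ throughout. Let $P_C$ be the law of the first $T$ rounds, and let $P_0$ be their law under $h_0$. By the chain rule,

$$\mathbb E_C\,\mathrm{KL}(P_0\|P_C)\le\beta\sum_{t\le T}\mathbb E_C\,P_0(C\in I(S_t))\le\beta\kappa T\le\tfrac1{100}.$$

Pinsker's and Jensen's inequalities give $\mathbb E_C\,P_C(C\in I(S_t))\le\kappa+\sqrt{1/200}<1/10$ for every $t\le T+1$. Round $T+1$ accounts for the output predictor.

*Setting (II).* Draw $x_t\sim\psi^{\otimes N}$ independently in each round. Under $P_i$, the expert in round $t$ is $h_{x_{t,i}}$. Under $P_0$, it is $h_0$. We take $i$ uniformly at random and compare with $\pi_i$.

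Let $H^i_t$ be the event $x_{t,i}\in I(S_t)$. Let $Z^i_t$ be the likelihood ratio of $P_i$ to $P_0$ after $t$ rounds, and let $\sigma_i$ be the first $t$ with $Z^i_t>\sqrt N$.

Fix $t\le T$ and put $\omega_i=Z^i_{t-1}\mathbb I\{\sigma_i\ge t\}$. Then $\mathbb E_0\,\omega_i\le1$ and $\mathbb E_0\,\omega_i^2\le\sqrt N$. Under all these measures, $x_t$ has the same law and is independent of the past. Hence

$$P_i(\sigma_i\ge t,\ H^i_t)=\mathbb E_0\big[\omega_i\,\mathbb I\{H^i_t\}\big].$$

Given the past, Hoeffding's lemma shows that, for each fixed $S$,

$$\sum_i\omega_i\big(\mathbb I\{x_{t,i}\in I(S)\}-\psi(I(S))\big)$$

is sub-Gaussian with variance proxy $\frac14\sum_i\omega_i^2$. Its expected maximum over the at most $2^L$ sets is therefore at most $(L\sum_i\omega_i^2)^{1/2}$. By Jensen's inequality,

$$\frac1N\sum_iP_i(\sigma_i\ge t,\ H^i_t)\le\kappa+\zeta,\qquad\text{where }\zeta=\sqrt L\,N^{-1/4}\le\frac{e^{-10}}T. \tag{5}$$

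The KL divergence of $P_i$ from $P_0$ on the first $\min\{\sigma_i,T\}$ rounds is at most $\beta\sum_{t\le T}P_i(\sigma_i\ge t,H^i_t)$. Ville's inequality gives $P_0(\sigma_i\le T)\le N^{-1/2}$. We now use data processing, the bound $\mathrm{kl}(u,v)\ge u\ln(1/v)-\ln2$ for Bernoulli laws, and (5):

$$\frac1N\sum_iP_i(\sigma_i\le T)\le\frac{\beta T(\kappa+\zeta)+\ln2}{\frac12\ln N}\le\frac2{100}+\frac2{40}=0.07 .$$

Adding (5), the average probability of a hit is at most $0.07+0.02+e^{-10}<1/10$. ∎

**Lemma B.2.** *Let $0<\delta\le\tau/2$ and $\Gamma\ge25$. Suppose that $\nu(y)\le\tau$ for all $y$, and that $2\tau\le\nu(C)\le5\tau$ for all $C\in\operatorname{supp}\psi$. Suppose also that*

$$I(S)=\{C\in\operatorname{supp}\psi:\ S\subseteq C,\ \nu(C\setminus S)<\delta\}$$

*satisfies $\psi(I(S))\le\tau/\Gamma$ for every $S$. If $T\le\Gamma\Lambda/(400\delta^2)$, then the conclusions of Lemma B.1 hold with $\Delta=\delta/5$ and monotone experts.*

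*Proof.* When $y\in S$, the experts $h_0$ and $h_C$ succeed with probabilities

$$g_0(S)=\min\Big\{1,\frac\tau{\nu(S)}\Big\},\qquad g_C(S)=\max\Big\{g_0(S),\ \frac{\tau\,\mathbb I\{S\subseteq C\}}{\nu(C)-\delta}\Big\}.$$

When they do not succeed, they predict the smallest label in $S\setminus\{y\}$. Both functions are nonincreasing and equal one on singletons. They are at most one because $\nu(C)-\delta\ge3\tau/2$. They agree unless $C\in I(S)$, so condition 1 holds with $\kappa=\tau/\Gamma$. Since $\tau\le1/2$, we have $\kappa\le1/50$.

Next, $a_0(S)=\min\{\nu(S),\tau\}\le\tau$. Moreover, for every $S$,

$$a_C(S)\le a_C(C)=\tau+\frac{\tau\delta}{\nu(C)-\delta}\in\Big[\tau+\frac\delta5,\ \tau+\delta\Big].$$

This is condition 2 with $\rho=\tau$.

If $C\in I(S)$, then $g_0(S)$ and $g_C(S)$ lie in $[1/5,2/3]$. Their difference is at most

$$\frac\tau{\nu(C)-\delta}-\frac\tau{\nu(C)}\le\frac\delta{3\tau}.$$

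Since $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, both divergences are at most

$$\nu(S)\cdot\frac{25}4\cdot\frac{\delta^2}{9\tau^2}\le\frac{4\delta^2}\tau=:\beta\le1 .$$

Finally, $T\kappa\beta=4T\delta^2/\Gamma\le\Lambda/100$. ∎

*Proof of Theorem 2.* Write $W=W(\epsilon)$. Choose $\mu$, and in setting (I) also $x$, so that the minimum in the definition of $W$ is at least $W/2$. By linear programming duality, there are numbers $u_C\ge0$ with

$$\sum_Cu_C\ge\frac W2,\qquad\sum_{C:\ S\ \epsilon\text{-inner for }C}u_C\le w_\mu(S)\quad\text{for every }S. \tag{6}$$

If $w_\mu(C)\le\epsilon$, some singleton is $\epsilon$-inner for $C$, so (6) forces $u_C=0$. The remaining sets fall into $J$ ranges $b<w_\mu(C)\le2b$, where $b=2^j\epsilon$ and $0\le j<J$. Choose a range of total $u$-mass at least $W/(2J)$, and let $\psi$ be the normalized restriction of $u$ to it.

We now cap the heavy labels. Put

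$$\mu'(y)=\min\{\mu(y),b/2\},\qquad Z=\mu'(\mathcal Y)\le1,\qquad\nu=\frac{\mu'}Z,\qquad\tau=\frac b{2Z},\qquad\delta=\frac\epsilon4 .$$

Then $\nu(y)\le\tau$ and $\delta\le b/4\le\tau/2$.

Let $C\in\operatorname{supp}\psi$. We have $\mu'(C)\le b/2+w_\mu(C)\le5b/2$. If two labels of $C$ have $\mu$-mass at least $b/2$, then $\mu'(C)\ge b$. Otherwise, only the heaviest label of $C$ can be capped, so $\mu'(C)\ge w_\mu(C)>b$. Thus $2\tau\le\nu(C)\le5\tau$.

If $C\in I(S)$, then $\mu'(C\setminus S)<\delta<b/2$. So $C\setminus S$ contains no capped label, and $S$ is $\epsilon$-inner for $C$ under $\mu$. In this case, also $w_\mu(S)\le w_\mu(C)\le2b\le4\tau$. By (6), $\psi(I(S))\le8J\tau/W$ for every $S$.

Lemma B.2 now applies with $\Gamma=W/(8J)\ge25$, because $\Gamma\Lambda/(400\delta^2)=W\Lambda/(200J\epsilon^2)$. It gives $R(T)\ge\delta T/10=\epsilon T/40$. In setting (I), it also gives excess error at least $\epsilon/40$ for any output predictor. ∎

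## Appendix C. Proofs of Corollary 3 and Theorem 4

**Lemma C.1.** *If $d_{\rm N}\ge d\ge1$, every algorithm using $n$ rounds has expected excess error $\Omega(\min\{1,\sqrt{d/n}\})$ in some i.i.d. monotone environment. Consequently, $R^*(T)=\Omega(\min\{T,\sqrt{dT}\})$.*

*Proof.* The same lower bound is known for binary classification on $d$ points, relative to the best of all $2^d$ classifiers (Anthony and Bartlett, 1999, Theorem 5.2). We reduce from that problem.

Take $x_j,A_j,B_j$ as in the definition of $d_{\rm N}$. After swapping the two sets if necessary, choose $a_j\in A_j\setminus B_j$ and $b_j\in B_j$. Convert the example $(x_j,1)$ into the label $a_j$ and an expert who succeeds exactly when $a_j\in S$. Convert $(x_j,0)$ into the label $b_j$ and an expert who succeeds exactly when $b_j\in S\subseteq B_j$. Both experts are monotone.

The set $A_j$ succeeds exactly on examples of type $1$, and $B_j$ exactly on those of type $0$. So $\Pi$ attains the best classification accuracy. Conversely, whenever a set $S$ succeeds, $\mathbb I\{a_j\in S\}$ is the correct type. This proves the first claim.

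The second claim follows because the rule used in a uniformly random round has expected excess error at most $R(T)/T$. ∎

*Proof of Corollary 3.* The upper bound is Theorem 1. We have $d_{\rm N}\ge1$ in setting (I) and $d_{\rm N}\ge\lfloor\log_2N\rfloor$ in setting (II). By Lemma C.1, $R^*=\Omega(\sqrt{T\Lambda})$.

Put $\epsilon=\max\{41R^*/T,\sqrt{\Lambda/T}\}$, so that $\epsilon T=O(R^*)$. If $\epsilon\ge1$, we are done, since $W(1)=0$ gives $\mathcal R(\Lambda)\le2T$.

Otherwise, $J=O(\ln T)$. Since $R^*<\epsilon T/40$, one hypothesis of Theorem 2 must fail. As $T\epsilon^2\ge\Lambda$, either failure implies $W(\epsilon)<200JT\epsilon^2/\Lambda$. Hence $\mathcal R(\Lambda)=O(\epsilon T\sqrt J)=O(R^*\sqrt{\ln T})$. ∎

*Proof of Theorem 4.* Lemma C.1 gives $n(\epsilon)=\Omega(d_{\rm N}/\epsilon^2)$. Let $J=\lceil\log_2(1/(41\epsilon))\rceil$. If $W(41\epsilon)<200J$, this already proves the lower bound. Otherwise, the last sentence of Appendix B, applied at scale $41\epsilon$, gives the remaining term.

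For the upper bound, we use two known facts.

- The class $\Pi$ has at most $(mM^2)^{d_{\rm N}}$ restrictions to any $m$ points (Natarajan, 1989).
- Suppose a family of events has at most $G$ traces on any $2m$ points, and $m\ge8/\delta$. Then $m$ i.i.d. points miss some event of probability greater than $\delta$ with probability at most $2G\,2^{-\delta m/2}$ (Blumer et al., 1989).

Apply the second fact to the events $\{x:\pi(x)\ne\pi'(x)\}$, with $\delta=\epsilon/4$ and $G=(2mM^2)^{2d_{\rm N}}$. Some $m=O\big(\frac{d_{\rm N}}\epsilon\ln\frac{d_{\rm N}M}\epsilon\big)$ makes the failure probability at most $\epsilon/4$.

Observe $m$ feature vectors and retain one predictor for each restriction. Except on the failure event, every $\pi\in\Pi$ has a retained predictor whose accuracy differs from its own by at most $\epsilon/4$. The number $N$ of retained predictors satisfies $\ln N=O(d_{\rm N}\ln(d_{\rm N}M/\epsilon))$.

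Run Algorithm 1 on these predictors at scale $\epsilon/4$ for $O((1+W(\epsilon/4))\ln N/\epsilon^2)$ fresh rounds, so that $R(T)/T\le\epsilon/2$. Output the rule of a uniformly random round. Its expected excess error is at most $\epsilon/4+\epsilon/4+\epsilon/2$. ∎

## Appendix D. Proof of Theorem 5

**Upper bounds.** Fix $\mu$.

For small sets, let $H=\{y:\mu(y)>\epsilon/(r+1)\}$, so that $|H|\le\min\{L,(r+1)/\epsilon\}$. Each $C\cap H$ is $\epsilon$-inner for $C$. Every label lies in at most $(|H|+1)^r$ distinct sets of this form. So the sum of $\mu(S)$, and hence of $w_\mu(S)$, over these sets is at most $(|H|+1)^r$.

The other two families have $O_r(L^r)$ members, so it suffices to show that $K(\epsilon)=O_r(\epsilon^{-r})$.

For multiple thresholds, retain in each group the shortest prefix $P$ for each value of $\lfloor r\mu(P)/\epsilon\rfloor$. The unions of retained prefixes form an inner $\epsilon$-cover with at most $(1+r/\epsilon)^r$ sets.

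For linear scores, we use the weighted cutting lemma (Chazelle and Friedman, 1990; Matoušek, 1991). Given a distribution on finitely many hyperplanes, it divides $\mathbb R^r$ into $O_r(\epsilon^{-r})$ possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex have total weight at most $\epsilon$.

Every $C\in\mathcal F$ is realized by an open set of parameters, as one sees by lowering $b$ slightly. We may thus rescale so that $\theta_r=\pm1$. For each sign, every label defines a hyperplane in the space of $(\theta_1,\dots,\theta_{r-1},b)$. Take a cutting for the weights $\mu$. Each $C$ is then realized in the interior of some simplex. The labels included throughout that interior form an $\epsilon$-inner set for $C$, because every other label of $C$ has a hyperplane meeting the interior.

Theorem 1, with $\epsilon=0$ or $\epsilon=(\ln N/T)^{1/(r+2)}$, now gives the upper bound on the regret.

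**Lower bounds.** Let $n=\min\{L,\lceil(T/\Lambda)^{1/(r+2)}\rceil\}$. It suffices to show that $R^*=\Omega_r(\sqrt{n^rT\Lambda})$. If $n$ is below a constant depending on $r$, this follows from Lemma C.1.

Otherwise, we find a set $A$ of $n$ labels, a number $s\ge2$ and a subfamily $\mathcal G\subseteq\mathcal F$ with $s|\mathcal G|=\Omega_r(n^{r+1})$. The members of $\mathcal G$ will have distinct traces on $A$, with sizes in $[s,2s]$.

- For small sets, take $s=r+1$ and all subsets of $A$ of that size.
- For multiple thresholds, let $A$ contain at least $\lfloor n/r\rfloor$ labels of each group, and take $s=n/2$. There are $\Omega_r(n^r)$ traces that contain at least half of each group's part of $A$.
- For linear scores, take any $A$ and $s=n/2$. Halfspaces have $2\sum_{i\le r}\binom{n-1}i$ traces on $A$ (Cover, 1965). These are closed under complementation, so at least half of them have size at least $n/2$.

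Let $\nu$ and $\psi$ be uniform on $A$ and $\mathcal G$. Put

$$\tau=\frac s{2n},\qquad\Gamma=\tau|\mathcal G|=\Omega_r(n^r),\qquad\delta=\min\Big\{\frac1{2n},\sqrt{\frac{\Gamma\Lambda}{400T}}\Big\}.$$

Since $\delta<1/n$, each $I(S)$ has at most one member. Lemma B.2 gives $R^*\ge\delta T/10$. This is $\Omega_r(\sqrt{n^rT\Lambda})$ because $n^{r+2}=O_r(T/\Lambda)$. ∎

## Appendix E. Proof of Theorem 6

It suffices to prove the three inequalities for a single family. Write $d=d_{\rm in}$ and $v=d_{\rm VC}$.

**The VC dimension.** Assume $v\ge1$. Let $\mu$ be uniform on a shattered set of size $v$, and choose one member of $\mathcal F$ for each of its $2^v$ traces. A set $S$ is $1/4$-inner for at most $\sum_{j\le v/4}\binom vj\le2^{5v/6}$ of them. Summing the covering constraints gives $2^d\ge2^{v/6}$.

**Amplification.** We use the following theorem of Haussler (1995). For any $\mu$ and $\delta\in(0,1]$, there are at most

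$$e(v+1)(2e/\delta)^v \tag{7}$$

sets, called centers, such that every $C\in\mathcal F$ has a center $D$ with $\mu(C\triangle D)\le\delta$. With $\delta=\epsilon/4$, this number is at most $e(44/\epsilon)^{6d}$.

For each $D\subseteq\mathcal Y$ with $\mu(D)>0$, fix an inner $1/4$-cover $z_D$ under $\mu(\cdot\mid D)$ of total weight at most $2^d$. If $\mu(D)=0$, let $z_D$ be the unit mass on $\varnothing$.

Let $k=\lceil\log_4(4/\epsilon)\rceil\le\log_2(4/\epsilon)$. Consider sequences $(D_0,S_1,\dots,S_k)$, where $D_0$ is a center, and put $D_j=D_{j-1}\setminus S_j$. Each sequence contributes weight $\prod_jz_{D_{j-1}}(S_j)$ to the set $\bigcup_jS_j$. The total weight is at most

$$e(44/\epsilon)^{6d}\,2^{dk}\le e(44/\epsilon)^{7d}.$$

To see that this is an inner $\epsilon$-cover, fix $C$ and its center $D_0$. By induction on $k$, a total weight of at least one is carried by sequences in which, for every $j$,

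$$S_j\subseteq C\qquad\text{and}\qquad\mu\big((C\cap D_{j-1})\setminus S_j\big)\le\mu(D_{j-1})/4 .$$

For these sequences, $\mu(D_j)\le\mu(D_0\setminus C)+\mu(D_{j-1})/4$. Thus $\mu(D_k)\le4\delta/3+4^{-k}$, and

$$\mu\Big(C\setminus\bigcup_jS_j\Big)\le\mu(C\setminus D_0)+\mu(D_k)\le\frac\epsilon4+\frac\epsilon3+\frac\epsilon4<\epsilon .$$

**From cost to total weight.** Take an inner $1/8$-cover with $\sum_Sz(S)w_\mu(S)\le W(1/8)$. The sets with $w_\mu(S)>1/16$ have total weight at most $16W(1/8)$. Keep these and discard the others. Then give unit weight to $\varnothing$ and to the at most $15$ singletons of mass above $1/16$.

Each discarded set contains one of these added sets and exceeds its mass by at most $1/8$. The result is therefore an inner $1/4$-cover, so $2^d\le16W(1/8)+16$.

**Regret.** For the upper bound, apply Theorem 1 with $\epsilon=44(\ln N/T)^{1/(7d+2)}$ and use $W\le K$. The claim is trivial if this $\epsilon$ exceeds one. For the lower bound, $d\ge14$ gives $W(1/8)\ge2^d/17\ge600$, and Theorem 2 applies with $\epsilon=1/8$ and $J=3$. ∎

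**The projective plane.** Take a plane of order $q\ge4$, with $L=q^2+q+1$ points, and let $\mu$ be uniform. If $S$ is $1/4$-inner for the complement of a line, then $D=\mathcal Y\setminus S$ contains that line and $\mu(D)\le1/4+1/q\le1/2$.

A random line contains a given point with probability $(q+1)/L$, and two given points with probability $1/L\le((q+1)/L)^2$. So the size of its intersection with $D$ has both mean and variance at most $(q+1)/2$. By Chebyshev's inequality, $D$ contains at most a fraction $2/(q+1)$ of all lines. Averaging the covering constraints gives $K(1/4)\ge(q+1)/2\ge\sqrt L/2$.

## Appendix F. Proof of Theorem 7

**Upper bound.** For $y\in S\cap C$, two applications of regularity give

$$\sum_{j\in(S\cap C)\setminus\{y\}}h(j\mid S)\le1-h(y\mid S\cap C)\le1-h(y\mid C). \tag{8}$$

Write $v=d_{\rm VC}$. Fix $\delta\in(0,1)$, put $\gamma=\sqrt\delta$, and let $k$ be the quantity in (7). We run exponential weights, with weights $p$ and sets $C_i$ in the current round. For a nonempty group $G$ of predictors, define

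$$g_G(j)=\frac{\sum_{i\in G}p_i\,\mathbb I\{j\in C_i\}}{p(G)},\qquad S_G=\{j:g_G(j)\ge1-\gamma\}.$$

We claim that there is a random partition of the predictors into at most $k$ groups such that

$$\mathbb E\sum_Gp(G)\,g_G(y)(1-g_G(y))\le\delta\qquad\text{for every }y. \tag{9}$$

By the minimax theorem, it suffices to find, for each $\mu$, a partition satisfying (9) on average over $y\sim\mu$. Group the predictors by their centers in (7). For independent $i,i'\sim p(\cdot\mid G)$,

$$\mathbb E_{y\sim\mu}\,g_G(y)(1-g_G(y))=\tfrac12\,\mathbb E\,\mu(C_i\triangle C_{i'})\le\delta,$$

which proves the claim.

The algorithm draws such a partition, draws a group $G$ with probability $p(G)$, and shows $S_G$. If $S_G$ is empty, it shows an arbitrary singleton. It then uses the estimates

$$\hat\ell_i=\mathbb I\{y\notin C_i\}+\frac{\mathbb I\{i\in G,\ y\in S_G\cap C_i,\ \hat y\in C_i\setminus\{y\}\}}{p(G)}.$$

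By (8), $\mathbb E\,\hat\ell_i\le\ell(C_i)$. The two terms are never both positive, so

$$\mathbb E\langle p,\hat\ell^{\,2}\rangle\le1+\mathbb E[1/p(G)]\le1+k.$$

Given the partition, $\mathbb E\langle p,\hat\ell\rangle=\sum_Gp(G)E_G$, where

$$E_G=1-g_G(y)+\mathbb I\{y\in S_G\}\sum_{j\in S_G\setminus\{y\}}h(j\mid S_G)\Pr_{i\sim p(\cdot\mid G)}(y,j\in C_i).$$

We compare $E_G$ with the learner's loss when it draws $G$.

- If $y\in S_G$, each probability in the last factor is at least $g_G(y)-\gamma$. So $E_G\ge1-g_G(y)+\ell(S_G)(g_G(y)-\gamma)\ge\ell(S_G)-\gamma$.
- If $y\notin S_G$, the learner's loss is at most $1=E_G+g_G(y)$. Since $1-g_G(y)>\gamma$, we have $g_G(y)\le g_G(y)(1-g_G(y))/\gamma$.

By (9), $\mathbb E\,\ell(S_t)\le\mathbb E\langle p,\hat\ell\rangle+\gamma+\delta/\gamma$. Applying (1) with the best $\eta$ gives

$$R(T)\le2\sqrt\delta\,T+\sqrt{2(k+1)T\ln N}.$$

Let $u=\ln N/T$ and choose $\delta=4e\,u^{1/(v+1)}$. If $\delta\ge1$, the theorem's upper bound is trivial. Otherwise, $k\le e\,u^{-v/(v+1)}$, and so $R(T)=O(Tu^{1/(2v+2)})$.

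**Lower bound.** Let $A$ be a shattered set of even size $n\ge v-1$, and let $\nu$ be uniform on $A$. Choose one member of $\mathcal F$ for each trace of size $n/2$, and let $\psi$ be uniform on these sets. Define $b_0=0$ and

$$b_C(S)=\frac1{10}\max\Big\{0,\ \frac1{10}-\frac{|(S\triangle C)\cap A|}n\Big\}.$$

Write $s=|S\cap A|$. If $b_C(S)>0$, then $0.4n<s<0.6n$. In particular, $b_C(S)=0$ when $s\le1$.

For $b=b_0$ or $b=b_C$, we define an expert as follows. If $s=0$, the expert chooses uniformly from $S$. If $s\ge1$ and $y\notin S$, the expert chooses uniformly from $S\cap A$. If $y\in S$, then

$$h(y\mid S)=\frac{n+1-s}{2n}+\frac1{2s}+b(S),\qquad h(j\mid S)=\frac1{2n}+\frac1{2s}-\frac{b(S)}{s-1}$$

for $j\in(S\cap A)\setminus\{y\}$. These numbers sum to one. They are nonnegative because $b\le1/100$.

To check regularity, add one label to $S$, obtaining $S'$. The cases in which $s=0$ or the new label lies outside $A$ are immediate. So is the case $y\notin S'$. If the new label is $y$, the probability of each $j\in S\cap A$ falls from $1/s$ to at most $1/(s+1)$.

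In the remaining case, $y\in S$ and the new label lies in $A$. Then $|b(S')-b(S)|\le1/(10n)$, so the probability of $y$ decreases. For $j\in(S\cap A)\setminus\{y\}$, we have $2\le s\le n-1$, and

$$\begin{aligned}
h(j\mid S')-h(j\mid S)&\le-\frac1{2s(s+1)}+\frac1{100s(s-1)}+\frac1{10ns}\\
&\le\frac{-1/2+3/100+1/10}{s(s+1)}<0 .
\end{aligned}$$

We now apply Lemma B.1 with $I(S)=\{C:b_C(S)>0\}$. Counting the points of a Hamming ball gives

$$\psi(I(S))\le\sum_{j\le n/10}\binom nj\Big/\binom n{n/2}\le(n+1)2^{-0.53n}=:\kappa .$$

For $s\ge1$, the accuracy is

$$\frac{s(n+1-s)}{2n^2}+\frac1{2n}+\frac sn\,b(S),$$

and for $s=0$ it is zero. The sum of the first two terms is maximized at $s=n/2$. Calling this maximum $\rho$, we obtain condition 2 with $\Delta=1/200$.

All likelihood ratios between $h_C$ and $h_0$ lie in $[0.96,1.05]$, so condition 3 holds with $\beta=1$. For sufficiently large $v$, we have $\kappa\le1/50$ and $2^{v/2}\kappa\le1/100$. Lemma B.1 then gives $R(T)\ge T/400$ whenever $T\le2^{v/2}\Lambda$. ∎
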